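\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\rset}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\T}{{\mathsf T}}
\newcommand{\R}{\mathsf R}
\newcommand{\K}{\mathsf K}
\newcommand{\dd}{\mathsf d}
\newcommand{\F}{{\mathsf F}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\pen}{\mathsf{pen}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\ve}{\varepsilon}
\newcommand{\ts}{\theta_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\bf Exactly minimax quasi-Bayesian estimation in sparse canonical correlation analysis}
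\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse canonical correlation analysis (CCA) looks for a few variables in each of two datasets whose linear combinations are maximally correlated. Its minimax risk has been known only up to unspecified constants, as has the contraction radius of the Rayleigh quotient quasi-posterior of Zhu and Atchad\'e. We determine the minimax risk for the principal canonical pair up to a factor $1+o(1)$. The marginal covariances are unknown and well conditioned, the other canonical vectors may be dense, and the ratio of the first two canonical correlations need only stay away from one. The risk has a phase transition: the second canonical correlation costs nothing below an explicit threshold, and raises the risk above it. We construct a Rayleigh quotient quasi-posterior that contracts at the exact radius on both sides of the threshold, and adapts to the sparsity and to the canonical correlations. We also show that the original quasi-posterior, suitably tuned, is exactly minimax in two regimes, one of which is the model with a single canonical pair.
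\end{abstract}

\section{Introduction}
Canonical correlation analysis (CCA), introduced in \cite{hotelling}, summarizes the dependence between two random vectors by their most correlated linear combinations. When the number $p$ of variables exceeds the sample size $n$, as in multi-omic studies, these combinations are usually assumed to be sparse (\cite{witten}).

The statistical theory of sparse CCA is so far a theory of rates. Let $\lambda_1>\lambda_2$ be the first two canonical correlations, and suppose that the principal canonical vectors have $s_x$ and $s_y$ nonzero entries. Put $s_\star=s_x+s_y$. For views of comparable dimension, \cite{gao15} showed that the minimax squared error is of order $s_\star\log(p/s_\star)/(n\lambda_1^2)$ when $\lambda_2/\lambda_1$ is sufficiently small. Separate rates for the two views and an adaptive procedure were given in \cite{gao17}, in the absence of residual correlations. Without sparsity, \cite{mali} found how the rate depends on $(\lambda_1,\lambda_2)$. More recent work gives rates with auxiliary samples (\cite{fu}) and for decaying signals (\cite{xu}). Building on the Rayleigh quotient formulation of \cite{tan}, Zhu and Atchad\'e \cite{za} introduced a spike-and-slab quasi-posterior with a cap $s$ on the support size. For sub-Gaussian data, their main theorem gives contraction at radius
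\begin{equation}\label{eq:old}
\frac{M}{\lambda_1-\lambda_2}\sqrt{\frac{(s+s_\star)\log p}{n}},
\end{equation}
where $M$ is a sufficiently large constant. None of these results identifies the leading constant. Exact constants are known for sparse normal means (\cite{djhs}, with a Bayesian version in \cite{song}) and for regression with an isotropic Gaussian design (\cite{su,guo}).

We replace (\ref{eq:old}) by the exact minimax radius. Set $k_x=s_x-1$, $k_y=s_y-1$, and
\[
V_0=\frac{1-\lambda_1^2}{\lambda_1^2},\qquad
V_1=\frac{(1-\lambda_1^2)(1-\lambda_1\lambda_2)}{(\lambda_1-\lambda_2)^2}.
\]
We show that for Gaussian data the minimax squared error is asymptotically
\begin{equation}\label{eq:eps}
\epsilon_\star^2=\frac{2\log(p/s_\star)}{n}\Big\{V_0\,(k_x+k_y)+(V_1-2V_0)_+\min(k_x,k_y)\Big\}
\end{equation}
in prediction loss. In the projector loss of \cite{za}, it is $\epsilon_\star^2$ times the bound on the condition number. The upper bound (Theorem \ref{thm:1}) is a contraction theorem for a Rayleigh quotient quasi-posterior, and holds for sub-Gaussian data with an explicit fourth-moment factor. The matching lower bound (Theorem \ref{thm:2}) holds for all estimators. The cap $s$ does not appear in (\ref{eq:eps}), and neither does the eigengap as long as $V_1\le 2V_0$. Theorem \ref{thm:3} gives an explicit constant for the quasi-posterior of \cite{za} itself, which is optimal in two regimes.

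Section \ref{sec:meth} describes the procedure and states the results. Section \ref{sec:conc} records their limits. The proofs are in the appendix.

\section{Quasi-Bayesian sparse CCA at the exact minimax radius}\label{sec:meth}
Let $Z=(X,Y)\in\rset^{p_x}\times\rset^{p_y}$ be centered, and let $p=p_x+p_y$. Define
\[
A=\begin{bmatrix}0&\Sigma_{xy}\\ \Sigma_{xy}^\T&0\end{bmatrix},\qquad
B=\begin{bmatrix}\Sigma_x&0\\0&\Sigma_y\end{bmatrix},\qquad
\R(\theta)=\frac{\theta^\T A\theta}{\theta^\T B\theta},
\]
with $0/0=0$. The maximum of the Rayleigh quotient $\R$ is $\lambda_1$. It is attained at the principal canonical pair $\ts=(v_{x\star},v_{y\star})$, which we scale so that $v_{x\star}^\T X$ and $v_{y\star}^\T Y$ have unit variance. The data $\mathbf Z$ consist of $n$ independent copies of $Z$.

We write $\|w\|$ for the Euclidean norm and $\|w\|_M^2=w^\T Mw$, so that $\|\ts\|_B^2=2$. For $T\subseteq[p]=\{1,\dots,p\}$, the vector $w_T$ agrees with $w$ on $T$ and vanishes elsewhere, and $\rset^T$ is the space of vectors supported in $T$. Let $\cP_\theta=\theta\theta^\T/\|\theta\|^2$ and $\cP_\star=\cP_{\ts}$. Besides the projector loss $\|\cP_\theta-\cP_\star\|_\F^2$, we use the prediction loss
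\[
\dd(\theta)^2=2\min_{t\in\rset}\frac{\|\theta-t\ts\|_B^2}{\|\theta\|_B^2},\qquad \dd(0)^2=2 .
\]
The projector loss is the same expression with $I$ in place of $B$. Hence, if $\underline\kappa I\preceq B\preceq\bar\kappa I$,
\begin{equation}\label{eq:loss}
\|\cP_\theta-\cP_\star\|_\F^2\le(\bar\kappa/\underline\kappa)\,\dd(\theta)^2 .
\end{equation}

\subsection{A quasi-Bayesian approach with a learned prior}
Given a support $\delta\subseteq[p]$, let $\pi(\cdot\,|\,\delta)$ be the spike-and-slab law. Under it the $\theta_j$ are independent, with law $\mathbf N(0,\rho_1^{-1})$ for $j\in\delta$ and $\mathbf N(0,\rho_0^{-1})$ otherwise. Let $\R_n$ be the Rayleigh quotient formed from the sample covariance matrices. The quasi-posterior of \cite{za} is
\begin{equation}\label{eq:za}
\Pi_{\mathrm{ZA}}(\delta,\mathrm d\theta\,|\,\mathbf Z)\propto\mathbf 1_{\{|\delta|\le s\}}\,p^{-\mathsf u|\delta|}\,e^{\sigma_n\R_n(\theta_\delta)}\,\pi(\mathrm d\theta\,|\,\delta).
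\end{equation}
We keep this form, but learn the prior on $\delta$ from the data.

Fix $\gamma\in(0,1/3)$. Split the sample into batches $0,1,2$ of sizes $n_0=n_2=\lfloor\gamma n\rfloor$ and $n_1=n-2n_0$. Let $\hat A_i,\hat B_i,\R_i$ be the sample versions of $A,B,\R$ on batch $i$. For $2\le k\le s$, let $\tilde\theta^k$ maximize $\R_0$ over $k$-sparse vectors, scaled so that $\|\tilde\theta^k\|^2_{\hat B_0}=2$. Put
\[
\tilde\lambda=\R_0(\tilde\theta^s),\qquad
\tilde W=\hat B_0-\tilde\lambda\hat A_0+\hat B_0\tilde\theta^s(\tilde\theta^s)^\T\hat B_0 .
\]

The prior is built from a random walk on subsets of $[p]$. A \emph{geometric} variable takes the value $i\ge0$ with probability $2^{-i-1}$. One step from a set $E$ has three parts.
\begin{enumerate}
\item Draw a uniform subset $T\subseteq E$ and independent geometric integers $d,j,k,t$. Draw an integer vector $w\in\rset^T$ whose entries on $T$ are independent and equal $i\in\mathbb Z$ with probability $2^{-|i|}/3$.
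\item Form a set $D$ by one of the rules below.
\item Move to a uniform subset of $E\cup D$.
\end{enumerate}
The first rule finds the variables most correlated with $w$.
\begin{description}
\item[Neighbor rule.] $D$ consists of the indices of the $d$ largest entries of $\hat A_0w$ and of the $d$ largest entries of $\hat B_0w$, in absolute value.
\end{description}
Start from a uniform subset of $[p]$ whose size is the minimum of $p$ and a geometric variable, and make a geometric number of steps with this rule. Call the resulting law $\nu$, and put $\K_0(G)=-\log\nu(G)$. It depends on batch $0$ only. The other two rules are as follows.
\begin{description}
\item[Pilot rule.] $D=\supp\tilde\theta^k$.
\item[Scan rule.] Let
\[
\theta=\tilde\theta^k_T+\frac1{j\tilde\lambda}\sqrt{\frac{\log(p/k)}n}\;w,\qquad u=(\hat A_1-\R_1(\theta)\hat B_1)\theta .
\]
Then $D$ maximizes $\sup\{\ip gu:\ g\in\rset^G,\ g^\T\tilde Wg\le1\}$ over the sets $G$ with $|G|\le k$ and $\K_0(G)\le t\log(p/k)+d$.
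\end{description}
Ties are broken in a fixed measurable way, and $D=\emptyset$ whenever a rule is undefined. Now start from $\emptyset$ and make a geometric number of steps, each with a rule chosen uniformly among the three. Call the resulting law $\mu$, and put $\K(\delta)=-\log\mu(\delta)$. Our quasi-posterior is
\begin{equation}\label{eq:post}
\Pi(\delta,\mathrm d\theta\,|\,\mathbf Z)\propto\mathbf 1_{\{1\le|\delta|\le s\}}\,n^{-\pen(\delta)}\,e^{\sigma_n\R_2(\theta_\delta)}\,\pi(\mathrm d\theta\,|\,\delta),
\qquad \pen(\delta)=b^2|\delta|+b\,\K(\delta).
\end{equation}

\subsubsection{Hyper-parameters}
In (\ref{eq:post}) we take $b=\{\log(p/s)\}^{1/4}$ and $\sigma_n=\tilde\lambda\,n\log n$. The precisions $\rho_0,\rho_1$ are arbitrary, since under $\pi(\cdot\,|\,\delta)$ the direction of $\theta_\delta$ is always uniform in $\rset^\delta$. The only inputs that matter are $\gamma$ and the cap $s$.

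\subsection{Connection with screening}
The following heuristic explains (\ref{eq:eps}). One large entry in each view is found easily. Locating any other entry takes about $\ell=\log(p/s_\star)$ nats, so an isolated entry stays hidden up to squared size $2V_0\ell/n$. Two entries, one in each view, that lie along a residual canonical pair stay hidden up to total squared size $2V_1\ell/n$. They use two units of sparsity but have only one unknown location, because each points to the other. The worst case therefore compares $V_1$ with $2V_0$. The neighbor rule allows the prior to pay for that location once.

Screening groups of correlated variables is the idea behind graphlet and covariate assisted screening (\cite{jzz,kjf}), which treat variable selection in regression through a sparse dependence graph. The use of a held-out batch follows the screen-and-clean method of \cite{wr}, and code-length penalties go back at least to \cite{bc}. We assume no sparse dependence graph. In its place we use neighborhoods of vectors and an energy increment argument in the style of regularity lemmas (\cite{fk}).

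\subsection{Radius of contraction}
The dimensions, the sparsity levels and $\lambda_1,\lambda_2$ may depend on $n$. The positive constants $\underline\kappa,\bar\kappa,\kappa_\psi,c_0,\chi$ below do not.

\begin{assumption}\label{H1}
We have $\underline\kappa I\preceq B\preceq\bar\kappa I$, and $\|\ip wZ\|_{\psi_2}\le\kappa_\psi\|w\|$ for all $w$. The first canonical correlation is $\lambda_1\in(0,1-c_0]$. The second is at most $\lambda_2$, where $0\le\lambda_2\le(1-c_0)\lambda_1$. Finally, $\|v_{x\star}\|_0\le s_x$ and $\|v_{y\star}\|_0\le s_y$.
\end{assumption}

\begin{assumption}\label{H2}
We have $3\le s_\star=s_x+s_y\le s$. As $n\to\infty$, $s/p\to0$ and $s\log(p/s)/(n\lambda_1^2)\to0$.
\end{assumption}

The last condition holds whenever the radius (\ref{eq:old}) tends to zero. An exact constant also involves fourth moments, through the score
\[
\psi=\big(X\,(v_{y\star}^\T Y-\lambda_1v_{x\star}^\T X),\ Y\,(v_{x\star}^\T X-\lambda_1v_{y\star}^\T Y)\big)\in\rset^p,
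\]
which has mean zero. Let $W=B-\lambda_1A+B\ts\ts^\T B$.

\begin{assumption}\label{H3}
For all $g\in\rset^p$, $\PE\ip g\psi^2\le\chi(1-\lambda_1^2)\|g\|_W^2$.
\end{assumption}

As shown in Section \ref{sec:H3}, H\ref{H1} implies H\ref{H3} for some $\chi$, and $\chi=1$ works for Gaussian data. From now on
\[
\gap=\lambda_1-\lambda_2,\qquad \ell=\log(p/s_\star),\qquad L=s_\star\ell .
\]
All statements are uniform over the distributions that satisfy the assumptions.

\begin{theorem}\label{thm:1}
Assume H\ref{H1}--H\ref{H3}. For every $\eta>0$ there is $c>0$ such that for all large $n$, with probability at least $1-e^{-cL}$,
\[
\Pi\Big(\dd(\theta_\delta)^2>\frac{1+\eta}{1-2\gamma}\,\chi\,\epsilon_\star^2\ \Big|\ \mathbf Z\Big)\le n^{-cL}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:p1}.
\end{proof}

The constant cannot be lowered. Let $\mathcal F$ be the class of centered Gaussian laws satisfying H\ref{H1}, with $\kappa_\psi$ so large that it imposes no restriction. Infima below are over all estimators, possibly randomized.

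\begin{theorem}\label{thm:2}
Assume H\ref{H2}, $\underline\kappa<\bar\kappa$ and $p_x\asymp p_y$. For every $\eta>0$,
\[
\inf_{\widehat\cP}\ \sup_{\mathcal F}\ \PP\Big(\|\widehat\cP-\cP_\star\|_\F^2\ge(1-\eta)\frac{\bar\kappa}{\underline\kappa}\,\epsilon_\star^2\Big)\longrightarrow1 .
\]
By (\ref{eq:loss}), the same holds for the event $\dd(\hat\theta)^2\ge(1-\eta)\epsilon_\star^2$.
\end{theorem}
\begin{proof}
See Section \ref{sec:p2}.
\end{proof}

Since $\eta$ and $\gamma$ are arbitrary, the two theorems determine the minimax radius in probability. A mild extra condition gives the risk.

\begin{corollary}
Under the conditions of Theorem \ref{thm:2}, if $\log(1/\epsilon_\star)=o(L)$, then
\[
\inf_{\hat\theta}\sup_{\mathcal F}\PE\,\dd(\hat\theta)^2=(1+o(1))\,\epsilon_\star^2,\qquad
\inf_{\widehat\cP}\sup_{\mathcal F}\PE\|\widehat\cP-\cP_\star\|_\F^2=(1+o(1))\frac{\bar\kappa}{\underline\kappa}\,\epsilon_\star^2 .
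\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:2} gives the lower bounds. For the upper bounds, use a draw $\theta_\delta$ from $\Pi$, and the mean of $\cP_{\theta_\delta}$ under $\Pi$, respectively. Apply Theorem \ref{thm:1} with $\chi=1$, together with (\ref{eq:loss}) and Jensen's inequality. Both losses are at most $2$, so the exceptional events contribute $O(e^{-cL})=o(\epsilon_\star^2)$. Then let $\eta,\gamma\downarrow0$.
\end{proof}

\begin{rem}
The inequality $V_1\le2V_0$ is equivalent to
\[
\frac{\lambda_2}{\lambda_1}\le\frac{4-\lambda_1^2-\sqrt{(4-\lambda_1^2)^2-8}}4 .
\]
The right side increases from $1-1/\sqrt2$ to $1/2$ as $\lambda_1$ goes from $0$ to $1$. For instance, if $\lambda_1=0.8$, any number of residual correlations of size at most $0.3$ leave the minimax risk asymptotically unchanged. In fixed dimension there is no such threshold, since the asymptotic variance of the sample canonical vectors changes as soon as $\lambda_2>0$ (\cite{anderson}).
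\end{rem}

Our last result concerns (\ref{eq:za}) itself, with its own prior and no sample splitting. Let
\[
\tau=\max\{\lambda_1V_0,\ \gap\cdot V_1/2\}.
\]

\begin{theorem}\label{thm:3}
Assume H\ref{H1}--H\ref{H3} and $s=O(s_\star)$. Fix $\eta\in(0,1)$, and in (\ref{eq:za}) take
\[
\mathsf u=\log n,\qquad \sigma_n=\frac{n\,\mathsf u\log p}{(1+\eta)\chi\tau\log(p/s)} .
\]
There is $c>0$ such that for all large $n$, with probability at least $1-e^{-cL}$,
\[
\Pi_{\mathrm{ZA}}\Big(\dd(\theta_\delta)^2>(1+2\eta)\,\chi\,\frac{\tau}{\gap}\,\frac{2(s_\star-2)\ell}n\ \Big|\ \mathbf Z\Big)\le n^{-cL}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:p3}.
\end{proof}

This squared radius equals $(1+2\eta)\chi\epsilon_\star^2$ in two cases. The first is $\lambda_2=0$, the model simulated in \cite{za}. The second is $s_x=s_y$ with $\lambda_2\ge\lambda_1/(2-\lambda_1^2)$. Unlike in Theorem \ref{thm:1}, the tuning here uses $\lambda_1,\lambda_2$ and $\chi$.

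\subsubsection{On Assumption H\ref{H3}}\label{sec:H3}
Since $A\preceq\lambda_1B$, we have $W\succeq(1-\lambda_1^2)B$. So H\ref{H1} implies H\ref{H3} with a constant $\chi$. Now let $Z$ be Gaussian. The two residuals appearing in $\psi$ have variance $1-\lambda_1^2$ and covariance $-\lambda_1(1-\lambda_1^2)$. The first is independent of $X$ and the second of $Y$. With $\beta_x=g_x^\T\Sigma_xv_{x\star}$ and $\beta_y=g_y^\T\Sigma_yv_{y\star}$, Isserlis' formula gives
\[
\PE\ip g\psi^2=(1-\lambda_1^2)\big\{g^\T(B-\lambda_1A)g+2(1-\lambda_1^2)\beta_x\beta_y\big\}.
\]
The last term in braces is at most $(\beta_x+\beta_y)^2=(g^\T B\ts)^2$, so $\chi=1$ works.

\section{Conclusion}\label{sec:conc}
We have found the exact minimax risk for the principal pair in sparse CCA, and shown that it is attained by a Rayleigh quotient quasi-posterior. The results concern sample covariance matrices with $\lambda_2/\lambda_1$ bounded away from one. For other covariance estimators, or when $\lambda_2/\lambda_1\to1$, we do not improve on the bound of \cite{za}. The prior in (\ref{eq:post}) uses exhaustive search, and we make no claim about computation. Under the planted clique hypothesis, some of the sample sizes allowed by H\ref{H2} are out of reach of polynomial-time methods (\cite{gao17}). We have not determined whether some tuning of (\ref{eq:za}) is exactly minimax outside the two cases above.

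\appendix
\section{Proofs}
We fix a small $\ve>0$ and then take $n$ large. Constants $c,C$, and those implicit in $O(\cdot)$, do not depend on $\ve$ or $n$. Constants $c_\ve,C_\ve$ may depend on $\ve$. The notation $o(\cdot)$ refers to $n\to\infty$ with $\ve$ fixed. A set is \emph{small} if it has at most $C_1s_\star$ elements, where $C_1=1$ except in Section \ref{sec:p3}. For $U\subseteq[p]$ and $a\in\{x,y\}$, $U_a$ is the part of $U$ in view $a$.

Let $S=\supp\ts$ and
\begin{gather*}
H=\lambda_1B-A,\qquad \cE(\theta)=\lambda_1-\R(\theta),\qquad \xi_i=(\hat A_i-\lambda_1\hat B_i)\ts,\\
r=\frac1{\lambda_1}\sqrt{\frac Ln},\qquad \alpha=\frac{\gap}{1-\lambda_1\lambda_2},\qquad
|u|_G=\sup\{\ip gu:\ g\in\rset^G,\ \|g\|_W\le1\}.
\end{gather*}
Thus $\xi_i$ is the average of $\psi$ over batch $i$. The assumptions give $r\to0$, $\epsilon_\star\asymp r$, $b\to\infty$ and $b^2s_\star=o(L)$. They also give $c\lambda_1\le\alpha\le\lambda_1$, $H\ts=0$, $\|A\|_{\rm op}+\|H\|_{\rm op}\le C\lambda_1$ and $cI\preceq W\preceq CI$. All generalized eigenvalues of $(A,B)$ but the first are at most $\lambda_2$, so
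\begin{equation}\label{eq:gap}
A\preceq\lambda_2B+\tfrac12\gap\,B\ts\ts^\T B,\qquad\text{that is,}\qquad \|w\|_H^2\ge\gap\,\min_t\|w-t\ts\|_B^2 .
\end{equation}
Call $\theta$ \emph{normalized} if $\|\theta\|_B^2=2$ and $\theta^\T B\ts\ge0$. In that case, with $h=\theta-\ts$,
\begin{equation}\label{eq:curv}
\dd(\theta)^2=\min_t\|h-t\ts\|_B^2\ge\tfrac12\|h\|_B^2,\qquad \cE(\theta)=\tfrac12\|h\|_H^2\ge c\lambda_1\|h\|^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:1}}\label{sec:p1}
We work on the event of Lemma \ref{lem:conc} below. For $1\le|\delta|\le s$ and $0\ne\theta\in\rset^\delta$, put
\[
\Phi(\delta,\theta)=n\tilde\lambda\{\R_2(\ts)-\R_2(\theta)\}+\pen(\delta),\qquad
\bar\Phi(\delta,\theta)=n\lambda_1\cE(\theta)+\pen(\delta).
\]
Under $\Pi$, the pair formed by $\delta$ and the direction of $\theta_\delta$ has density proportional to $n^{-\Phi}$. The reference measure is counting measure times the uniform law on the sphere of $\rset^\delta$.

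By Lemma \ref{lem:exp}(a) and (\ref{eq:curv}),
\[
|\R_2(\ts)-\R_2(\theta)-\cE(\theta)|\le\ve\cE(\theta)+\frac{C}{\ve\lambda_1}\|(\xi_2)_{\delta\cup S}\|^2 .
\]
Since $b\to\infty$, we have $|\delta|+\K(\delta)\le\ve^2\pen(\delta)$. Lemmas \ref{lem:conc}(d) and \ref{lem:exp}(c) then give
\begin{equation}\label{eq:PhiPhi}
|\Phi-\bar\Phi|+\K(\delta)\le C\ve(\bar\Phi+L).
\end{equation}

Let $\Phi_\star$ be the minimum of $\bar\Phi(T,(\ts)_T)$ over nonempty $T\subseteq S$. Lemma \ref{lem:reach}, applied with $\delta=\emptyset$, shows that $\Phi_\star\le CL$. Consider the cap of radius $1/n$ around the minimizing direction in $\rset^T$. On it $\bar\Phi\le\Phi_\star+C$, because $\cE$ is $C$-Lipschitz on the unit sphere. The cap has probability at least $(3n)^{-s_\star}=n^{-o(L)}$. By (\ref{eq:PhiPhi}), the normalizing constant is at least $n^{-\Phi_\star-C\ve L}$.

On the set $\{\bar\Phi>\Phi_\star+C_2\ve L\}$, (\ref{eq:PhiPhi}) gives $\Phi\ge\K(\delta)+\Phi_\star+(C_2/2-C)\ve L$. Also $\sum_\delta n^{-\K(\delta)}\le1$. For a large constant $C_2$, this set therefore has posterior mass at most $n^{-\ve L}$.

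It remains to bound $\dd(\theta)$ when $\bar\Phi(\delta,\theta)\le\Phi_\star+C_2\ve L$. Normalize $\theta$ and let $h=\theta-\ts$. By (\ref{eq:curv}), $\|h\|\le Cr$. Take $T$ and $z$ from Lemma \ref{lem:reach}. Since $b\ge C_\ve$ for large $n$,
\[
\pen(T)\le b^2s_\star+b\K(\delta)+bC_\ve(|\delta|+s_\star)\le\pen(\delta)+o(L).
\]
Moreover $\|z\|\le Cr$, so $T\neq\emptyset$ and $\cE((\ts)_T)=\frac12\|z\|_H^2+o(\lambda_1r^2)$. We have $\bar\Phi(\delta,\theta)\le\bar\Phi(T,(\ts)_T)+C_2\ve L$ and $L=n\lambda_1^2r^2$. It follows that
\[
\|h\|_H^2\le\|z\|_H^2+C\ve\lambda_1r^2 .
\]
With $w=h+z$ we have $\|h\|_H^2=\|w\|_H^2-2\ip w{Hz}+\|z\|_H^2$. Lemma \ref{lem:reach}(c) then yields $\|w\|_H^2\le C\ve\lambda_1r^2$. By (\ref{eq:gap}), (\ref{eq:curv}) and Lemma \ref{lem:reach}(b),
\[
\dd(\theta)\le\|z\|_B+\gap^{-1/2}\|w\|_H\le\sqrt{\chi n/n_1}\;\epsilon_\star+C\sqrt\ve\,r .
\]
As $n/n_1\le1/(1-2\gamma)$ and $r\asymp\epsilon_\star$, a small enough $\ve$ proves the theorem. \hfill$\square$

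\medskip
We now prove the lemmas. The first contains all the probability in the argument.

\begin{lemma}\label{lem:conc}
With probability at least $1-e^{-c_\ve L}$, the following hold.
\begin{itemize}
\item[(a)] For $k\in\{s_\star,s\}$ and $i=0,1,2$, all principal submatrices of order $2k$ of $\hat A_i-A$ and $\hat B_i-B$ have operator norm at most $C\sqrt{k\log(p/k)/n}$.
\item[(b)] $\|(\xi_1)_S\|\le\ve\lambda_1r$.
\item[(c)] $|\xi_1|_G\le\sqrt{2\chi(1-\lambda_1^2)\K_0(G)/n_1}+\ve\lambda_1r$ for all small $G$ with $\K_0(G)\le2C_1L$.
\item[(d)] $n\|(\xi_2)_{\delta\cup S}\|^2\le C(|\delta|+\K(\delta))+\ve^2L$ for all $\delta$ with $|\delta|\le s$.
\end{itemize}
\end{lemma}
\begin{proof}
We use Bernstein's inequality (\cite[Theorem 2.10]{blm}). Consider an average of $m$ independent centered variables with variance at most $v$ and $q$th absolute moments at most $q!\,vC^{q-2}/2$ for $q\ge3$. It exceeds $\sqrt{2vx/m}+Cx/m$ with probability at most $e^{-x}$. By H\ref{H1}, this applies with $v=C$ to $\ip g\psi$ and to $\ip gZ^2-\PE\ip gZ^2$ when $\|g\|=1$. By H\ref{H3}, it also applies to $\ip g\psi$ with $v=\chi(1-\lambda_1^2)\ge c$ when $\|g\|_W=1$.

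Take a $1/4$-net of the sphere of $\rset^G$. For fixed $G$ and $|G|+x\le n$, we find that
\[
\|(\xi_i)_G\|+\|(\hat A_i-A)_{G,G}\|_{\rm op}+\|(\hat B_i-B)_{G,G}\|_{\rm op}\le C\sqrt{(|G|+x)/n}
\]
with probability at least $1-e^{-x}$. A union bound gives (a). Taking $G=S$ and $x=c\ve^2L$ gives (b). For (d), condition on batches $0$ and $1$, and take $x=\min\{\K(\delta),2s\log(p/s)\}+c\ve^2L$. The sum of $e^{-x}$ over $|\delta|\le s$ is at most $2e^{-c\ve^2L}$.

For (c), condition on batch $0$ and let $\ve'=c\ve$. For each $G$, take an $\ve'$-net of the $W$-unit sphere of $\rset^G$ with at most $(3/\ve')^{|G|}=e^{o(L)}$ points. Apply Bernstein's inequality with $x=\K_0(G)+\ve'^2L$. Since $\sum_Ge^{-\K_0(G)}=1$, outside an event of probability $e^{o(L)-\ve'^2L}$ we have
\[
(1-\ve')|\xi_1|_G\le\sqrt{2\chi(1-\lambda_1^2)x/n_1}+Cx/n
\]
for all these $G$. As $x\le CL$ and $L/n=o(\lambda_1r)$, this is (c).
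\end{proof}

By cutting vectors into pieces of size $s$, (a) implies that $\hat A_i-A$ and $\hat B_i-B$ are $o(\lambda_1)$ as bilinear forms on $C_\ve s$-sparse unit vectors. Also $\xi_i=\{(\hat A_i-A)-\lambda_1(\hat B_i-B)\}\ts$. So $\|(\xi_i)_G\|$ is $O(\lambda_1r)$ when $|G|=O(s_\star)$, and is $o(\lambda_1)$ when $|G|\le2s$. We use these facts without further comment.

\begin{lemma}\label{lem:exp}
Let $\theta\in\rset^\delta$, $|\delta|\le s$, and $h=\theta-\ts$.
\begin{itemize}
\item[(a)] If $\theta$ is normalized, then $|\R_i(\theta)-\R_i(\ts)+\cE(\theta)|\le C\|h\|\|(\xi_i)_{\delta\cup S}\|+o(\cE(\theta))$.
\item[(b)] If $h$ has small support and $\|h\|\le Cr$, then $|\R_1(\theta)-\lambda_1|\le C\ve\lambda_1r$ and
\[
\R_1(\theta)-\R_1(\ts)=\ip h{\xi_1}-\tfrac12\|h\|_H^2+O(\ve\lambda_1r^2).
\]
\item[(c)] Write $\tilde\theta=\tilde\theta^{s_\star}$. For one choice of the sign of $\ts$, fixed from now on, $\|\tilde\theta-\ts\|\le Cr$. Moreover $\tilde\lambda=(1+o(1))\lambda_1$, and $\tilde W-W=o(1)$ on $s$-sparse unit vectors.
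\end{itemize}
\end{lemma}
\begin{proof}
With $\hat H_i=\lambda_1\hat B_i-\hat A_i$ we have the identity
\[
\R_i(\theta)-\lambda_1=\frac{\ip{\ts}{\xi_i}+2\ip h{\xi_i}-h^\T\hat H_ih}{\theta^\T\hat B_i\theta}.
\]
In cases (a) and (b) the denominator is $2+o(1)$, and differs from its value at $\ts$ by $O(\|h\|)$. Also $h^\T\hat H_ih=\|h\|_H^2+o(\lambda_1\|h\|^2)$. Subtract the identity at $\theta=\ts$. Then (\ref{eq:curv}) gives (a), and Lemma \ref{lem:conc}(b) gives (b).

For (c), let $k\in\{s_\star,s\}$ and let $\theta$ be the normalized multiple of $\tilde\theta^k$. Since $\R_0(\theta)\ge\R_0(\ts)$, part (a) and (\ref{eq:curv}) give $\|h\|\le C\sqrt{k\log(p/k)/n}/\lambda_1$. By Lemma \ref{lem:conc}(a), rescaling from $B$ to $\hat B_0$ changes this bound only by a constant factor. The bound is $Cr$ for $k=s_\star$ and $o(1)$ for $k=s$. The claims on $\tilde\lambda$ and $\tilde W$ follow from the case $k=s$ and Lemma \ref{lem:conc}(a).
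\end{proof}

Next we bound the cost of a step of the walk. Suppose that $D$ is produced from $T\subseteq E$ and $(w,d,j,k,t)$. The number of steps is geometric, so $\mu(E')$ is at least $\mu(E)/2$ times the transition probability from $E$ to $E'$. Hence, for all $E'\subseteq E\cup D$,
\begin{equation}\label{eq:step}
\K(E')\le\K(E)+C\big(1+|E|+|D|+\|w\|_1+d+j+k+t\big).
\end{equation}
For the neighbor rule the same bound holds for $\K_0$. Variables that a rule does not use may be set to zero.

\begin{lemma}\label{lem:nbr}
For every $2s$-sparse vector $w$ there is a set $D(w)$ with the following properties.
\begin{itemize}
\item[(a)] For $M\in\{A/\lambda_1,B\}$ and all $z$ with small support,
$|\ip z{Mw}|\le(C\|z_{D(w)}\|+\ve\|z\|)\|w\|$.
\item[(b)] If $E\supseteq\supp w$ and $E'\subseteq E\cup D(w)$, then $\K(E')\le\K(E)+C_\ve(|E|+s_\star)$. The same holds for $\K_0$.
\end{itemize}
\end{lemma}
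\begin{proof}
Put $D(0)=\emptyset$, which corresponds to $d=0$. Otherwise we may assume $\|w\|=1$. Let $T=\supp w$ and let $q$ be a large integer. Round the entries of $q\sqrt{|T|}\,w$ toward zero to get an integer vector $w'$, and put $w''=w'/(q\sqrt{|T|})$. Then $\|w'\|_1\le q|T|$, $\|w''\|\le1$ and $\|w''-w\|\le1/q$. Let $D(w)$ be the output of the neighbor rule for $w'$ and $d=q^2s_\star$. Part (b) follows from (\ref{eq:step}).

Let $\hat M$ be $\hat A_0/\lambda_1$ or $\hat B_0$. The $d$ largest entries of $\hat Mw''$ have Euclidean norm at most $C$. So each entry outside $D(w)$ is at most $C/\sqrt d$ in absolute value. For a small set $J$ disjoint from $D(w)$, we get $\|(\hat Mw'')_J\|\le C/q$. Hence $\|(Mw)_J\|\le C/q+o(1)$, which is at most $\ve$ for a suitable $q=C_\ve$. Splitting $z$ along $D(w)$ gives (a).
\end{proof}

The next lemma is the source of the two terms in (\ref{eq:eps}). It splits a sparse vector into three nearly orthogonal parts. One part can be located from either view, and each of the other two lies in a single view.

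\begin{lemma}\label{lem:split}
Let $U$ be small, with $\|(B\ts)_U\|\le C\ve$, and let $z\in\rset^U$. There is $F\subseteq U$ with the following properties. For $a\in\{x,y\}$ put $G_a=U_a\cup F$, $z^0=z_F$ and $z^a=z_{U_a\setminus F}$. Put $q_0=\|z^0\|_B^2$ and $q_a=\|z^a\|_B^2$. Then
\begin{align}
\K_0(G_a)&\le|U_a|\,\ell+C_\ve s_\star,\label{eq:s1}\\
\|z\|_B^2&\le q_0+q_x+q_y+C\ve\|z\|^2,\label{eq:s2}\\
(1-\lambda_1^2)\Big(\frac{q_0}{V_1}+\frac{q_a}{V_0}\Big)&\le|Hz|_{G_a}^2+C\ve\lambda_1^2\|z\|^2,\label{eq:s3}\\
(1-\lambda_1^2)\sum_{a}\|z^a+\tfrac12z^0\|_W^2&\le\tau\|z\|_H^2+C\ve\|z\|^2.\label{eq:s4}
\end{align}
\end{lemma}
\begin{proof}
Let $F_0=U_y\cap D(z_{U_x})$ and $F_{i+1}=F_i\cup(U\cap D(z_{F_i}))$. The increments are disjoint, so some $i\le\ve^{-2}$ has $\|z_{F_{i+1}\setminus F_i}\|\le\ve\|z\|$. Take $F=F_i$.

The walk defining $\nu$ may start at $U_a$ and stop at once. Since $\log\binom pj\le j\ell+s_\star$, this gives $\K_0(U_a)\le|U_a|\ell+Cs_\star$. One use of Lemma \ref{lem:nbr}(b) leads from $U_x$ to $U_x\cup F_0$, while $U_y\cup F_0=U_y$. In both views, $i$ further uses lead to $G_a$. This proves (\ref{eq:s1}).

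Let $M\in\{A/\lambda_1,B\}$. By Lemma \ref{lem:nbr}(a) and the choice of $i$, $|\ip{z^a}{Mz^0}|\le C\ve\|z\|^2$. The block structure of $A$ and $B$ gives $\ip{z^y}{Bz^x}=0$, $\ip{z^a}{Az^a}=0$, and
\[
\ip{z^y}{Az^x}=\ip{z^y}{Az_{U_x}}-\ip{z^y}{Az^0}=O(\ve\lambda_1\|z\|^2).
\]
Here we used that $z^y$ vanishes on $D(z_{U_x})$. So all cross terms among $z^0,z^x,z^y$ are $O(\ve\|z\|^2)$ for both choices of $M$, which proves (\ref{eq:s2}).

Let $\zeta=\ip{z^0}{Az^0}$. The hypothesis on $B\ts$ and (\ref{eq:gap}) give
\begin{equation}\label{eq:zeta}
\zeta\le\lambda_2q_0+C\ve\lambda_1\|z\|^2 .
\end{equation}
The same hypothesis gives $W=B-\lambda_1A+O(\ve)$ on $\rset^U$. Take $g=\alpha z^0+\lambda_1z^a\in\rset^{G_a}$. Then
\[
|Hz|_{G_a}^2\ge2\ip g{Hz}-\|g\|_W^2
=(2\alpha\lambda_1-\alpha^2)q_0-(2\alpha-\alpha^2\lambda_1)\zeta+\lambda_1^2q_a+O(\ve\lambda_1^2\|z\|^2).
\]
Since $0\le2\alpha-\alpha^2\lambda_1\le2\lambda_1$, we may insert (\ref{eq:zeta}). The coefficient of $q_0$ becomes $2\alpha\,\gap-\alpha^2(1-\lambda_1\lambda_2)=(1-\lambda_1^2)/V_1$. This is (\ref{eq:s3}).

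Finally,
\begin{align*}
\textstyle\sum_a\|z^a+\tfrac12z^0\|_W^2&=q_x+q_y+\tfrac12(q_0-\lambda_1\zeta)+O(\ve\|z\|^2),\\
\|z\|_H^2&=\lambda_1(q_x+q_y)+(\lambda_1q_0-\zeta)+O(\ve\lambda_1\|z\|^2).
\end{align*}
Here $\lambda_1q_0-\zeta\ge0$, and (\ref{eq:zeta}) gives $q_0-\lambda_1\zeta\le(\lambda_1q_0-\zeta)/\alpha+C\ve\|z\|^2$. Since $\tau=(1-\lambda_1^2)\max\{1/\lambda_1,1/(2\alpha)\}$, (\ref{eq:s4}) follows.
\end{proof}

If the missing part of $\ts$ stands above the noise on a set of low cost, then the scan rule finds a vector correlated with it.

\begin{lemma}\label{lem:scan}
Let $T\subseteq S$ be such that $z=\ts-(\ts)_T$ has $\|z\|\le Cr$. Let $G\subseteq S$ and an integer $0\le t\le s_\star$ satisfy $\K_0(G)\le t\ell+C_\ve s_\star$. There is an $s_\star$-sparse vector $g$ with $\|g\|\le1$ such that
\[
|Hz|_G\le\sqrt{2\chi(1-\lambda_1^2)\,t\ell/n_1}+C\ip g{Hz}+C\ve\lambda_1r ,
\]
and $\K(E\cup\supp g)\le\K(E)+C_\ve(|E|+s_\star)$ for every $E\supseteq T$.
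\end{lemma}
\begin{proof}
Use the scan rule with these $T$ and $t$, and with $k=s_\star$ and $j=\lceil2/\ve\rceil$. Take $d\le C_\ve s_\star$ large enough for $G$ to be a candidate. Let $w$ be the rounding toward zero of $j\tilde\lambda\sqrt{n/\ell}\,(\ts-\tilde\theta)_T$. By Lemma \ref{lem:exp}(c), $\|w\|_1\le C_\ve s_\star$, and the vector $\theta$ of the rule satisfies $\|\theta-(\ts)_T\|\le\ve r$. Let $D$ be the output. Let $g$ be the unit vector along $(Hz)_D$, or zero if $(Hz)_D=0$. The bound on $\K$ follows from (\ref{eq:step}).

The scanned vector is $u=\xi_1-\hat H_1(\theta-\ts)-(\R_1(\theta)-\lambda_1)\hat B_1\theta$. By Lemma \ref{lem:exp}(b), for every $J$ with $|J|\le s_\star$,
\[
\|(u-\xi_1-Hz)_J\|\le C\ve\lambda_1r,\qquad \|u_J\|\le C\lambda_1r .
\]
By Lemma \ref{lem:exp}(c), the scan statistic of $J$ is $|u|_J+o(\lambda_1r)$. Use Lemma \ref{lem:conc}(b) on $G\subseteq S$, and then the optimality of $D$:
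\[
|Hz|_G\le|u|_G+C\ve\lambda_1r\le|u|_D+C\ve\lambda_1r\le|\xi_1|_D+|Hz|_D+C\ve\lambda_1r .
\]
We have $\K_0(D)\le t\ell+o(L)$, so Lemma \ref{lem:conc}(c) bounds $|\xi_1|_D$. Lastly, $|Hz|_D\le C\|(Hz)_D\|=C\ip g{Hz}$.
\end{proof}

The last lemma shows that, from any support, the walk reaches at low cost a subset of $S$ that misses no more than the minimax radius allows.

\begin{lemma}\label{lem:reach}
Let $\theta\in\rset^\delta$, $0\le|\delta|\le s$, and $h=\theta-\ts$. There is $T\subseteq S$ such that, with $z=\ts-(\ts)_T$:
\begin{itemize}
\item[(a)] $\K(T)\le\K(\delta)+C_\ve(|\delta|+s_\star)$;
\item[(b)] $\|z\|_B^2\le\chi(n/n_1)\epsilon_\star^2+C\ve r^2$;
\item[(c)] $|\ip{h+z}{Hz}|\le C\ve\lambda_1r\|h\|$.
\end{itemize}
\end{lemma}
\begin{proof}
A pilot step followed by a neighbor step leads from $\delta$ to
\[
E_0=\delta\cup\big(S\cap(\supp\tilde\theta\cup D(\tilde\theta))\big).
\]
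By Lemmas \ref{lem:exp}(c) and \ref{lem:nbr}(a), every $U\subseteq S\setminus E_0$ satisfies $\|(\ts)_U\|\le Cr$ and $\|(B\ts)_U\|\le C\ve$. Both $v_{x\star}$ and $v_{y\star}$ have norm at least $\bar\kappa^{-1/2}$. So such a set $U$ omits at least one point of each of their supports, and $|U_a|\le k_a$.

Given $E_i$, let $z_i=(\ts)_{S\setminus E_i}$. Apply Lemma \ref{lem:split} to $U=S\setminus E_i$ and $z_i$. For each $a$, apply Lemma \ref{lem:scan} with $T=S\cap E_i$, $G=G_a$ and $t=k_a$, which is allowed by (\ref{eq:s1}). Call the resulting vector $g_i^a$. Put
\[
E_{i+1}=E_i\cup\big(S\cap(D(g_i^x)\cup D(g_i^y)\cup D(h_{E_i}))\big).
\]
This set is reached from $E_i$ by two scan steps and three neighbor steps, through sets of size at most $|\delta|+3s_\star$. So $\K(E_{i+1})\le\K(E_i)+C_\ve(|\delta|+s_\star)$.

The increments are disjoint subsets of $S\setminus E_0$. Hence some $i\le\ve^{-2}$ has $\|(\ts)_{E_{i+1}\setminus E_i}\|\le C\ve r$. Take $T=S\cap E_i$, so that $z=z_i$. One more step, given by Lemma \ref{lem:nbr}(b) with $w=0$, passes from $E_i$ to $T$ and proves (a).

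By Lemma \ref{lem:nbr}(a) and the choice of $i$,
\[
|\ip w{Hz}|\le C\ve\lambda_1r\|w\|\qquad\text{for } w\in\{g_i^x,\ g_i^y,\ h_{E_i}\}.
\]
Since $\delta\subseteq E_i$, we have $h_{E_i}=h+z$, and (c) follows. For $w=g_i^a$, the same bound, Lemma \ref{lem:scan} and (\ref{eq:s3}) give
\begin{equation}\label{eq:lp}
\frac{q_0}{V_1}+\frac{q_a}{V_0}\le\frac{2\chi k_a\ell}{n_1}+C\ve\lambda_1^2r^2,\qquad a\in\{x,y\}.
\end{equation}
In particular, $q_0/V_1$ is at most the smaller of the two right sides. Now
\[
q_0+q_x+q_y=V_0\sum_a\Big(\frac{q_0}{V_1}+\frac{q_a}{V_0}\Big)+(V_1-2V_0)\frac{q_0}{V_1}.
\]
Since $V_0,V_1\le C/\lambda_1^2$, (\ref{eq:lp}) and (\ref{eq:s2}) prove (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}\label{sec:p2}
We hide one spike in each of several blocks, a standard device for sparse means (see \cite{su}). Here a spike may occupy both views, and the marginal covariances move with it in a least favorable direction. We may assume $\eta<1$.

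\paragraph{Step 1: The family.}
Index the coordinates of each view from $0$, with basis vectors $e_j^a$. Let $N=\lfloor(\min(p_x,p_y)-1)/s_\star\rfloor$, so that $\log N\sim\ell$. We use disjoint blocks of $N$ indices from $\{1,\dots,\min(p_x,p_y)-1\}$.
\begin{itemize}
\item If $V_1\le2V_0$, take $k_a$ \emph{single} blocks assigned to view $a$, for each $a$.
\item If $V_1>2V_0$, take $\min(k_x,k_y)$ \emph{paired} blocks, and $|k_x-k_y|$ single blocks assigned to the view with the larger $k_a$.
\end{itemize}
Let $V_{(i)}$ be $V_0$ if block $i$ is single and $V_1$ if it is paired. Then $\sum_iV_{(i)}$ is the expression in braces in (\ref{eq:eps}). Let $\Sigma_0$ have identity marginal covariances and a diagonal cross-covariance, equal to $\lambda_1$ at index $0$, to $\lambda_2$ on the paired blocks, and to zero elsewhere.

Write $\Omega^a_j(\phi)=e_0^a(e_j^a)^\T-\phi\,e_j^a(e_0^a)^\T$. For $j$ in a single block of view $a$, put $u_j=e_j^a$ and $\Omega_j=\Omega_j^a(1)$. For $j$ in a paired block, put
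\[
u_j=\frac{e_j^x+e_j^y}{\sqrt2},\qquad \Omega_j=\frac{\Omega_j^x(\phi)+\Omega_j^y(\phi)}{\sqrt2},\qquad \phi=\frac{1-\lambda_2^2}{1-\lambda_1\lambda_2}.
\]
Let $\Gamma_j=\Omega_j\Sigma_0+\Sigma_0\Omega_j^\T$. Its nonzero entries lie in the $2\times2$ submatrix linking index $0$ to index $j$, and in the transpose. For a single block, this submatrix has one nonzero entry, equal to $-\lambda_1$. For a paired block, it is $-\alpha Q(\lambda_2)/\sqrt2$, where $Q(\lambda)=\left(\begin{smallmatrix}1&\lambda\\\lambda&1\end{smallmatrix}\right)$. Indeed, $1-\phi=-\alpha\lambda_2$ and $\lambda_2-\phi\lambda_1=-\alpha$. Therefore, for $j$ in block $i$,
\begin{equation}\label{eq:info}
\tfrac12\|\Sigma_0^{-1/2}\Gamma_j\Sigma_0^{-1/2}\|_\F^2=
\left\{\begin{array}{ll}\lambda_1^2/(1-\lambda_1^2)&\text{(single)}\\[2pt]
\frac{\alpha^2}2\,\mathrm{Tr}\big(Q(\lambda_1)^{-1}Q(\lambda_2)\big)&\text{(paired)}\end{array}\right\}=\frac1{V_{(i)}} .
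\end{equation}

Draw $J_i$ uniformly in block $i$, independently over blocks. Put
\[
t_i^2=\frac{2(1-\eta)V_{(i)}\log N}n,\qquad h=\sum_it_iu_{J_i},\qquad \Omega=\sum_it_i\Omega_{J_i},\qquad \Sigma_J=e^{-\Omega}\Sigma_0e^{-\Omega^\T}.
\]
The norm $\varrho=\|h\|$ is not random, $\varrho^2\sim(1-\eta)\epsilon_\star^2\to0$, and $\|\Omega\|_\F\le C\varrho$.

The matrix $\Omega$ acts on each view separately, so $\Sigma_J$ has the same canonical correlations as $\Sigma_0$. Its principal canonical vectors are $e^{\Omega^\T}e_0^a$. Let $h^a$ be the part of $h$ in view $a$. Then $\Omega^\T e_0^a=h^a$ and $\Omega^\T h^a=O(\varrho^2)e_0^a$. So these vectors equal $(1+o(1))e_0^a+(1+o(1))h^a$, and they are $s_a$-sparse.

Fix $\underline\kappa<\kappa_-<\kappa_+<\bar\kappa$. Multiply the two variables of index $0$ by $\sqrt{\kappa_+}$, and all others by $\sqrt{\kappa_-}$. For large $n$ the resulting Gaussian laws belong to $\mathcal F$. The rescaling does not change likelihood ratios.

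\paragraph{Step 2: No spike can be located.}
Fix a block $i$ and condition on the indices in the other blocks. Let $\PP_j$ be the law of the sample when $J_i=j$. Let $\PP_0$ be its law when the $i$th term of $\Omega$ is removed. With $\Gamma=\sum_{i'}t_{i'}\Gamma_{J_{i'}}$,
\[
\Sigma_J-\Sigma_0=-\int_0^1e^{-x\Omega}\,\Gamma\,e^{-x\Omega^\T}\mathrm dx,\qquad \|\Gamma\|_\F\le C\lambda_1\varrho,\qquad\|\Gamma_j\|_\F\asymp\lambda_1 .
\]
Hence the covariances $\Sigma',\Sigma''$ of $\PP_j,\PP_0$, before rescaling, differ by $-t_i\Gamma_j+O(\lambda_1t_i\varrho)$ in Frobenius norm. Let $\beta_l$ be the eigenvalues of $\Sigma''^{-1/2}\Sigma'\Sigma''^{-1/2}-I$. By (\ref{eq:info}), $\sum_l\beta_l^2\sim4(1-\eta)\log(N)/n\to0$.

Under $\PP_j$, the variable $\log(\mathrm d\PP_j/\mathrm d\PP_0)$ has mean $\frac n2\sum_l\{\beta_l-\log(1+\beta_l)\}\sim(1-\eta)\log N$. Its variance is $\frac n2\sum_l\beta_l^2=O(\log N)$. By Chebyshev's inequality, the likelihood ratio exceeds $N^{1-\eta/2}$ with probability $o(1)$. Thus, for any data-dependent list $\mathcal L_i$ of $m=\lceil N^{\eta/4}\rceil$ indices,
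\begin{equation}\label{eq:list}
\frac1N\sum_j\PP_j(j\in\mathcal L_i)\le o(1)+N^{-\eta/2}\sum_j\PP_0(j\in\mathcal L_i)=o(1)+mN^{-\eta/2}=o(1).
\end{equation}
This is uniform in $i$ and in the conditioning.

\paragraph{Step 3: The loss.}
Let $\hat h$ be any estimator of $h$. Projecting it on the ball of radius $\varrho$ does not increase its error, so assume $\|\hat h\|\le\varrho$. Let $\mathcal L_i$ hold the $m$ indices $j$ of block $i$ with the largest $|\ip{\hat h}{u_j}|$. For $j\notin\mathcal L_i$, the value $\ip{\hat h}{u_j}^2$ is at most $1/m$ times the sum of these squares over the block. The $u_j$ are orthonormal, so the Cauchy--Schwarz inequality gives
\[
|\ip{\hat h}h|\le\varrho\Big(\sum_it_i^2\,\mathbf 1\{J_i\in\mathcal L_i\}\Big)^{1/2}+\frac{\varrho^2}{\sqrt m}.
\]
By (\ref{eq:list}) this is $o(\varrho^2)$ in probability. Hence $\|\hat h-h\|^2\ge(1-o(1))\varrho^2$ with probability tending to one, uniformly over estimators.

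Let $l$ be any coordinate other than the two of index $0$. Four entries of $\cP_\star$ link $l$ to those two coordinates. Each equals $\frac12\sqrt{\kappa_+/\kappa_-}\,h_l(1+o(1))$, uniformly in $l$. Given $\widehat\cP$, let $\hat h_l$ be $\frac12\sqrt{\kappa_-/\kappa_+}$ times the sum of its corresponding four entries. By the Cauchy--Schwarz inequality,
\[
\|\widehat\cP-\cP_\star\|_\F\ge\sqrt{\kappa_+/\kappa_-}\,\big(\|\hat h-h\|-o(\varrho)\big).
\]
Since $\eta$ is arbitrary and $\kappa_+/\kappa_-$ can be taken arbitrarily close to $\bar\kappa/\underline\kappa$, the theorem follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:3}}\label{sec:p3}
Choose $C_1$ with $s+s_\star\le C_1s_\star$. Constants may now depend on $C_1$ and $\eta$. In this section $\nu$ is only a proof device. We build it from $(A,B)$ instead of $(\hat A_0,\hat B_0)$, and with probability $1/2$ we start the walk at $S$. Then $\nu$ is not random, and $\K_0(S)\le\log4$. Lemmas \ref{lem:conc}(a)--(c) and \ref{lem:exp}(a)--(b) hold with the full sample in place of batch $1$, by the same proofs. So do Lemma \ref{lem:nbr}, for $\K_0$, and Lemma \ref{lem:split}. Write $\xi$ for the average of $\psi$ over the full sample.

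Let
\[
\omega=\frac{\mathsf u\log p}{\sigma_n}=(1+\eta+o(1))\frac{\chi\tau\ell}n,\qquad
\Psi(\delta,\theta)=\R_n(\theta)-\R_n(\ts)-\omega|\delta| .
\]
Then $\omega s_\star\asymp\lambda_1r^2$ and $\sigma_n\lambda_1r^2\asymp s_\star\log(n)\log(p)$. The posterior density of the support and direction is proportional to $e^{\sigma_n\Psi}$. There are at most $(p+1)^s$ supports, and $\R_n$ is $C$-Lipschitz on the sphere of each. Using a cap of radius $1/n$ around a maximizer, we see that $\{\Psi<\max\Psi-\ve\lambda_1r^2\}$ has posterior mass at most
\[
\{3n(p+1)\}^s\exp\{-\sigma_n(\ve\lambda_1r^2-C/n)\}\le n^{-c_\ve L}.
\]

Take $(\delta,\theta)$ outside this set, with $\theta\in\rset^\delta$. Comparison with $(S,\ts)$ gives
\begin{equation}\label{eq:cmp}
\Psi(\delta,\theta)\ge-\omega s_\star-\ve\lambda_1r^2 .
\end{equation}
In particular $\theta\ne0$. Normalize it and let $h=\theta-\ts$. By Lemma \ref{lem:exp}(a) and (\ref{eq:curv}), $\|h\|\le Cr$. Hence $\delta\cap S$ meets both views.

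Let $E_0=S\cup(\delta\cap D(\ts))$ and $E_{i+1}=E_i\cup(\delta\cap D(h_{E_i}))$. Pick $i\le\ve^{-2}$ with $\|h_{E_{i+1}\setminus E_i}\|\le\ve\|h\|$. Put $E=E_i$, $U=\delta\setminus E$, $w=h_E$ and $z=h_U$, so that $h=w+z$ and $\theta_E=\ts+w$. Lemma \ref{lem:nbr} gives
\[
\|(B\ts)_U\|\le C\ve,\qquad |\ip w{Hz}|\le C\ve\lambda_1r^2,\qquad \K_0(E)\le C_\ve s_\star=o(L).
\]
The last bound and Lemma \ref{lem:conc}(c) give $|\ip w\xi|\le C\ve\lambda_1r^2$. Let $\Delta=\ip z\xi-\frac12\|z\|_H^2-\omega|U|$. By Lemma \ref{lem:exp}(b),
\begin{equation}\label{eq:dec}
\begin{aligned}
\Psi(\delta\cap E,\theta_E)&=-\tfrac12\|w\|_H^2-\omega|\delta\cap E|+O(\ve\lambda_1r^2),\\
\Psi(\delta,\theta)&=\Psi(\delta\cap E,\theta_E)+\Delta+O(\ve\lambda_1r^2).
\end{aligned}
\end{equation}
Since $(\delta,\theta)$ nearly maximizes $\Psi$, we have $\Delta\ge-C\ve\lambda_1r^2$.

Now apply Lemma \ref{lem:split} to $z$. Write $z=\sum_a(z^a+\frac12z^0)$, where the term of index $a$ lies in $\rset^{G_a}$. By Lemma \ref{lem:conc}(c), (\ref{eq:s1}), the Cauchy--Schwarz inequality and (\ref{eq:s4}),
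\[
\ip z\xi\le\sqrt{\frac{2\chi|U|\ell}n}\,\sqrt{\tau\|z\|_H^2+C\ve r^2}+C\ve\lambda_1r^2
\le\omega|U|+\frac{\|z\|_H^2}{2(1+\eta)}+C\ve\lambda_1r^2 .
\]
Thus $\Delta\le-\frac{\eta}{2(1+\eta)}\|z\|_H^2+C\ve\lambda_1r^2$. Together with the lower bound on $\Delta$, this shows that $\|z\|_H^2$ and $|\Delta|$ are both $O(\ve\lambda_1r^2)$.

Since $|\delta\cap E|\ge2$, (\ref{eq:cmp}) and (\ref{eq:dec}) now give $\|w\|_H^2\le2\omega(s_\star-2)+C\ve\lambda_1r^2$. By (\ref{eq:gap}) and (\ref{eq:curv}),
\[
\gap\cdot\dd(\theta)^2\le\|h\|_H^2\le2\omega(s_\star-2)+C\ve\lambda_1r^2 .
\]
As $\omega(s_\star-2)\asymp\lambda_1r^2$, a small enough $\ve$ completes the proof. \hfill$\square$

\end{document}
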